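# On the bias of a smoothing kernel of infinite order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Politis and Romano showed that the univariate density estimator based on their trapezoidal kernel, with bandwidth $1/M$, has bias $o(1/M^r)$ whenever the characteristic function satisfies $\int |s|^r|\phi(s)|ds<\infty$ and the density is taken in its continuous version. This note proves their theorem by calculus. The expected value of the estimator is the slope of a chord of a curve whose second derivative is bounded by $2|\phi|$, and the result follows from the mean value theorem. Neither the Fourier inversion theorem nor the Fourier transform of the kernel is used.

**Keywords.** Bias reduction, Fejér kernel, flat-top kernel, mean value theorem, probability density.

## 1. Introduction.

Let $X_1,\ldots,X_N$ be independent real random variables with common distribution function $F$, density $f$, and characteristic function $\phi(s)=Ee^{2\pi isX_1}$. The smoothness assumption throughout is that, for some $r\ge 0$,

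$$\int_{-\infty}^{\infty}|s|^r|\phi(s)|\,ds<\infty. \tag{1}$$

A pointwise bias has meaning only after a version of $f$ is chosen. As in Politis and Romano (1992), $f$ denotes the bounded continuous version, which exists under (1); a direct proof of this is given in Remark 1.

Fix $h>0$, and for $M>0$ put $m=Mh/(h+1)$. The estimator under study is

$$\hat f_h(x)=\frac1N\sum_{j=1}^N\Lambda_h(x-X_j),\qquad \Lambda_h(y)=\frac{\sin^2(\pi My)-\sin^2(\pi my)}{\pi^2y^2(M-m)}. \tag{2}$$

Theorem 1 of Politis and Romano (1992) states that, if (1) holds for a positive integer $r$, then $Bias(\hat f_h(x))=o(1/M^r)$ for each $x$, as $M\to\infty$ with $M/N\to0$. Related work includes Davis (1975) on the Dirichlet kernel, Devroye (1992) on superkernels, and Politis and Romano (1999) on general flat-top kernels.

The original proof starts from the representation

$$Bias(\hat f_h(x))=\int_{-\infty}^{\infty}(\lambda_h(s)-1)\phi(s)e^{-2\pi isx}ds, \tag{3}$$

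where $\lambda_h$ is the trapezoid that equals 1 on $[-m,m]$ and vanishes outside $[-M,M]$. It then treats three ranges of $s$ and two cases for $r$. The simplest later proof of which we are aware bounds (3) at once by a tail integral of $|\phi|$; see, for example, Berg et al. (2020, Appendix A.2), or Chacón, Montanero and Nogales (2007) for the $L_2$ analogue. In either form, the substance lies in (3). To obtain it one identifies $\Lambda_h$ as the transform of $\lambda_h$, passes the expectation through that transform, and applies the Fourier inversion theorem to $f$.

The proof in this note dispenses with (3). It uses the mean value theorem, dominated convergence, and the classical integral

$$\int_{-\infty}^{\infty}K(t)\,dt=1,\qquad K(t)=\frac{\sin^2(\pi t)}{\pi^2t^2}. \tag{4}$$

The simplification is thus in what has to be known or proved. For a reader who takes (3) as given, the usual tail estimate remains shorter on the page.

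## 2. The expected estimator as the slope of a chord.

Fix $x$, let $Y=X_1-x$, and define

$$T(u)=E\,\frac{\sin^2(\pi uY)}{\pi^2Y^2}.$$

Here $Y\neq0$ almost surely, and the ratio is at most $u^2$. Taking expectations in (2) gives

$$E\hat f_h(x)=\frac{T(M)-T(m)}{M-m}, \tag{5}$$

which is the slope of the chord of $T$ over $[m,M]$. Two properties of $T$ are needed.

First, the ratio defining $T$ has $u$-derivatives $\sin(2\pi uY)/(\pi Y)$ and $2\cos(2\pi uY)$, bounded by $2|u|$ and $2$ respectively. We may therefore differentiate twice under the expectation, and

$$T''(u)=2E\cos(2\pi uY)=2\,\mathrm{Re}\{e^{-2\pi iux}\phi(u)\},\qquad\text{so that}\quad |T''(u)|\le2|\phi(u)|. \tag{6}$$

Second, for $u>0$ the substitution $t=uy$ in the integral against the density $f(x+y)$ of $Y$ gives

$$\frac{T(u)}{u}=\int_{-\infty}^{\infty}K(t)f(x+t/u)\,dt. \tag{7}$$

Since $f$ is bounded and continuous, (4) and dominated convergence show that $T(u)/u\to f(x)$ as $u\to\infty$.

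## 3. The bias of the trapezoidal kernel estimator.

**Theorem 1** *Let $h>0$ and $m=Mh/(h+1)$. Assume (1) for some real $r\ge0$, and let $f$ be the bounded continuous version of the density. Then, for all $N\ge 1$ and $M>0$,*

$$\sup_x|Bias(\hat f_h(x))|\le2\int_m^\infty|\phi(s)|\,ds, \tag{8}$$

*and the right-hand side is $o(1/M^r)$ as $M\to\infty$.*

**Proof.** Let $v>m$. By the mean value theorem, the chords of $T$ over $[m,M]$ and $[m,v]$ have slopes $T'(\xi)$ and $T'(\eta)$ for some $\xi,\eta>m$. Hence, by (5) and (6),

$$\left|E\hat f_h(x)-\frac{T(v)-T(m)}{v-m}\right|=|T'(\xi)-T'(\eta)|\le2\int_m^\infty|\phi(s)|\,ds.$$

Let $v\to\infty$ with $m$ fixed. The quotient tends to $f(x)$, because $T(v)/v$ does, and (8) follows. Finally,

$$\int_m^\infty|\phi(s)|\,ds\le m^{-r}\int_m^\infty s^r|\phi(s)|\,ds=o(1/M^r)$$

by (1), since $m$ is a fixed multiple of $M$. **QED.**

This contains Theorem 1 of Politis and Romano (1992). The condition $M/N\to0$ is not needed, because (5) does not involve $N$. Their second theorem also follows: if $\phi(s)=0$ for $|s|>s_0$ and $m\ge s_0$, the right-hand side of (8) vanishes and $\hat f_h(x)$ is unbiased.

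**Remark 1.** The existence of a bounded continuous version of $f$ is usually deduced from the inversion theorem. To confirm that this theorem has not entered indirectly, we deduce it from (6) and (7), which hold for every version of $f$.

By (1) and $|\phi|\le1$, the function $\phi$ is integrable. Therefore

$$g(x)=2\int_0^\infty \mathrm{Re}\{e^{-2\pi isx}\phi(s)\}\,ds$$

is bounded and continuous. Since $T'(0)=0$, equation (6) shows that $T'(u)\to g(x)$ as $u\to\infty$, and that $|T'|\le\int|\phi|$. Since $T(0)=0$, the ratio $T(u)/u$ is the average of $T'$ over $[0,u]$, so it has the same limit and the same bound. Integrating (7) over $a<x<b$ and using dominated convergence on both sides,

$$\int_a^b g(x)\,dx=\lim_{u\to\infty}\int_{-\infty}^{\infty}K(t)\{F(b+t/u)-F(a+t/u)\}\,dt=F(b)-F(a).$$

Thus $g$ is the required version. The inversion formula $f=g$ comes out as a by-product.

**Remark 2.** The curve $T$ also explains why two Fejér kernels suffice for a full bias correction. Assume (1) with $r\ge1$. By Remark 1, $f(x)=\int_0^\infty T''(s)ds$, and Taylor's formula gives

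$$T(u)=\int_0^u(u-s)T''(s)\,ds=f(x)u-C+\int_u^\infty(s-u)T''(s)\,ds,$$

where $C=\int_0^\infty sT''(s)\,ds$. The last integral in the display is at most $2u^{1-r}\int_u^\infty s^r|\phi(s)|ds=o(u^{1-r})$ in absolute value.

So $T$ approaches a straight line of slope $f(x)$. The Fejér estimator has mean $T(M)/M$, the slope of the chord from the origin, and the intercept of the line gives it the bias $-C/M+o(1/M^r)$. The chord over $[m,M]$ is unaffected by the intercept. In the terms of Schucany and Sommers (1977), the power of $M$ to be cancelled is the first rather than the second. For $m=M/2$ this calls for the weights $(2,-1)$ rather than $(4/3,-1/3)$.

## 4. Some concluding remarks.

The ingredients of the proof are classical.

- Taking a difference quotient of weighted Fejér means, and thereby averaging partial sums, is the device of de la Vallée Poussin (1919); see Zygmund (1959, Chapter III) on delayed means.
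- The limit of (7) is Fejér's theorem in its easiest case. A limit of this kind also occurs in the usual proofs of the inversion theorem.
- Differentiating twice to recover a characteristic function is familiar from Kolmogorov's representation of infinitely divisible laws (Billingsley (1995, Section 28)).
- The interpretation of the trapezoid as a bias-corrected triangle, used in Remark 2, is that of Politis and Romano (1995).

The uniform tail bound (8), and the last step from it to the rate, are known from the Fourier argument. What is offered here is the derivation of (8) by comparing two chords.

The argument depends on the form (2) of the kernel, and is given only in one dimension. For general flat-top kernels, which are defined through their transforms, the Fourier representation remains the natural starting point.
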